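# A SHORT PROOF OF HØYLAND'S COMPARISON OF THE HODGES-LEHMANN ESTIMATES FOR SHIFT

Claude

*Autonomous unpublished manuscript*

**0. Introduction.** Consider two independent random samples $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$, of total size $N=m+n$, with

$$P(X_i\le u)=K(u-\eta),\qquad P(Y_j\le u)=K(u-\eta-\Delta). \tag{0.1}$$

We assume that $K$ has a square integrable density $k$, and that $m/N\to\lambda$ with $0<\lambda<1$. Symmetry is not assumed. The constant $\eta$ is chosen so that $K$ has pseudomedian zero. All we use of this is that, for independent $Z$ and $Z'$ with distribution $K$,

$$P(Z+Z'\le 0)=EK(-Z)=\tfrac12. \tag{0.2}$$

Three estimates of $\Delta$ are in competition: the difference of means $\hat\Delta=\bar Y-\bar X$, the estimate

$$\Delta^{**}=\operatorname{med}_{i,j}\,(Y_j-X_i) \tag{0.3}$$

of Hodges and Lehmann [4], and the estimate

$$\Delta^{*}=\operatorname{med}_{i\le j}\{(Y_i+Y_j)/2\}-\operatorname{med}_{i\le j}\{(X_i+X_j)/2\} \tag{0.4}$$

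of Lehmann [8]. The median of an even number of values is the midpoint of the two central ones.

Høyland ([6], Theorem 3.2) found the asymptotic relative efficiencies (ARE) of these estimates. He showed that $\mathrm{ARE}(\Delta^*,\Delta^{**})\le1$, with equality exactly when $K$ is symmetric. We give a short, self-contained proof of this theorem and of the limit laws behind it. Høyland's regularity conditions ([6], (2.8)) make $K$ Lipschitz and hence $k$ bounded, so they imply ours.

The proof in [6] passes from tests to estimates by a theorem of [4]. It then applies Lehmann's extension [8] of Hoeffding's theorem [5] on $U$-statistics to distributions that vary with $N$. The variance of $\Delta^{**}$ is quoted from [4]. The final comparison uses an integration by parts and, for the case of equality, an argument from [7].

Later treatments obtain the one-sample limit law from results on general $U$-quantiles or $M$-estimates. Bose [1] uses convex minimization, and Mayer [9] uses the Berry-Esseen theorem for $U$-statistics. The most economical argument known to us is that of Ferger ([2], Section 2). He splits the relevant statistic into a fixed $U$-statistic, to which Hoeffding's theorem applies, and an increment, which is controlled by a variance bound for $U$-statistics.

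The present proof rests on two observations.

(A) The variable $|K(Z)-K(-Z)|$ is uniformly distributed. This reduces Høyland's variance inequality to the triangle inequality.

(B) A single count of covariances compares the proportion of pairwise sums below a moving point directly with a sum of independent variables. The same count serves for one sample and for two.

No theorem on $U$-statistics, rank tests or triangular arrays is needed. The only central limit theorem used is the one for independent, identically distributed variables.

The ingredients of (B) are classical. Passing from a median to a count is the device of [4], and the linear statistic and the sorting of pairs by their overlap come from [5]. Comparing indicators at a moving point and at a fixed point in mean square is the idea of Ghosh [3], also used in [2]. The saving here comes from doing these steps at once. We have not seen (A) used for this purpose before.

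Section 1 proves (A) and (B). Theorems 2.2, 2.3, 3.1 and 3.2 below contain the theorems of [6] with the same numbers. Section 4 records the limit laws for two different symmetric distributions.

**1. Two lemmas.**

1.1. *The inequalities.* Let $Z$ have distribution $K$, and put

$$a=\int k^2(x)\,dx,\qquad b=\int k(x)k(-x)\,dx,\qquad V=\int K^2(-x)k(x)\,dx-\tfrac14. \tag{1.1}$$

By (0.2), $V=\operatorname{var}K(-Z)$. Symmetry of $K$ will mean symmetry about zero, the only centre compatible with pseudomedian zero.

LEMMA 1.1. *We have $V\ge\frac1{12}$ and $0\le b\le a$. If $K$ is symmetric, then $V=\frac1{12}$ and $b=a$. If it is not, then $b<a$.*

PROOF. The variable $|K(Z)-K(-Z)|=K(|Z|)-K(-|Z|)$ is the continuous distribution function of $|Z|$ evaluated at $|Z|$. It is therefore uniform on $(0,1)$, as is $K(Z)$. Writing $\|\cdot\|$ for the root mean square, we get

$$\frac{2}{\sqrt{12}}=\|K(Z)-K(-Z)\|\le\|K(Z)-\tfrac12\|+\|K(-Z)-\tfrac12\|=\frac1{\sqrt{12}}+\sqrt V .$$

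Thus $V\ge\frac1{12}$. If $K$ is symmetric, $K(-Z)=1-K(Z)$ is uniform and $V=\frac1{12}$. The assertions about $b$ follow from $k\ge0$ and $2(a-b)=\int[k(x)-k(-x)]^2dx$. q.e.d.

1.2. *The linear approximation.* Let $Z_1,\dots,Z_N$ be independent, with continuous distributions not depending on $N$. Let $\Gamma$ be a set of pairs of indices, given by one of two designs.

*Design* I. The $Z$'s are identically distributed, and $\Gamma$ consists of all pairs $i<j$.

*Design* II. The first $m$ of the $Z$'s have one distribution and the last $n$ have another, and $\Gamma$ consists of all pairs $i\le m<j$.

In either design the sums $S_e=Z_i+Z_j$, $e=\{i,j\}\in\Gamma$, have a common continuous distribution function $H$. We suppose that $H(0)=\frac12$, and denote by $H_N(t)$ the proportion of these sums that are $\le t$. Define

$$\psi_i=P(S_e\le0\mid Z_i)-\tfrac12,\qquad L_N=|\Gamma|^{-1}\sum_{\{i,j\}\in\Gamma}(\psi_i+\psi_j). \tag{1.2}$$

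Here $e$ is any pair in $\Gamma$ containing $i$; the choice does not matter. Note that $E\psi_i=0$ and $|\psi_i|\le\frac12$.

LEMMA 1.2. *In both designs, for every real $t$,*

$$E\,[H_N(t)-H(t)-L_N]^2\le\frac{4+2N\,|H(t)-\frac12|}{|\Gamma|}. \tag{1.3}$$

PROOF. The expression in brackets is the average over $\Gamma$ of

$$r_e=1\{S_e\le t\}-H(t)-\psi_i-\psi_j,\qquad e=\{i,j\}.$$

These variables have mean zero and satisfy $r_e^2\le4$. Those belonging to disjoint pairs are independent.

Suppose that $e$ and $e'$ have just the index $i$ in common. Given $Z_i$, the variables $r_e$ and $r_{e'}$ are independent, and each has conditional mean $D-ED$, where

$$D=P(S_e\le t\mid Z_i)-P(S_e\le0\mid Z_i),\qquad ED=H(t)-\tfrac12 .$$

Since $D$ has constant sign and $|D|\le1$,

$$E\,r_er_{e'}=\operatorname{var}D\le E|D|=|H(t)-\tfrac12|.$$

Each pair meets fewer than $2N$ others, so expanding the square of the average gives (1.3). q.e.d.

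**2. Asymptotic distributions of the medians.**

2.1. *The median of the pairwise sums.* In Designs I and II respectively,

$$L_N=\frac2N\sum_{i}\psi_i\qquad\text{and}\qquad L_N=\frac1m\sum_{i\le m}\psi_i+\frac1n\sum_{j>m}\psi_j .$$

By the central limit theorem, $N^{1/2}L_N$ has a limiting normal distribution with mean zero and variance

$$\tau^2=4\operatorname{var}\psi_1\qquad\text{or}\qquad\tau^2=\frac{\operatorname{var}\psi_1}{\lambda}+\frac{\operatorname{var}\psi_N}{1-\lambda}. \tag{2.1}$$

Let $T_N$ be the median of the list of sums $S_e$. In Design I we add the $N$ sums $Z_i+Z_i$ to this list, to agree with (0.4). We write $\Phi$ for the standard normal distribution function.

THEOREM 2.1. *In either design, suppose that $\tau>0$. If $t_N$ are real numbers with $N^{1/2}[H(t_N)-\frac12]\to v$, where $v$ is finite, then*

$$P(T_N\le t_N)\to\Phi(v/\tau).$$

PROOF. Let $p_N$ be the proportion of the list that is $\le t_N$. It equals $H_N(t_N)$ in Design II, and differs from it by at most $2/(N+1)$ in Design I. Since $|\Gamma|$ is of order $N^2$ and $H(t_N)\to\frac12$, the bound (1.3) at $t_N$ is $o(1/N)$. Hence

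$$N^{1/2}(p_N-\tfrac12)=v+N^{1/2}L_N+o_P(1),$$

which has a limiting normal distribution with mean $v$ and variance $\tau^2$. By the definition of a median,

$$P(p_N>\tfrac12)\le P(T_N\le t_N)\le P(p_N\ge\tfrac12),$$

and both bounds tend to $\Phi(v/\tau)$. q.e.d.

For Design I, a statement of this form appears in [2], Theorem 2, where the method is traced to Smirnov.

Suppose now that the summands have square integrable densities. Their convolution $h$ is continuous, because translation is continuous in $L^2$. Thus $H'=h$ everywhere, and the choice $t_N=uN^{-1/2}$ gives

$$P(N^{1/2}T_N\le u)\to\Phi(u\,h(0)/\tau)\qquad\text{for every }u. \tag{2.2}$$

2.2. *One sample.*

THEOREM 2.2. *Let $X_1,\dots,X_N$ be a random sample from $K(u-\eta)$, where $K$ has a square integrable density and satisfies* (0.2). *Let $\eta^*=\operatorname{med}_{i\le j}\{(X_i+X_j)/2\}$. Then for every $u$*

$$P\{N^{1/2}(\eta^*-\eta)\le u\}\to\Phi(ub/V^{1/2}).$$

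PROOF. Use Design I with $Z_i=X_i-\eta$. Then $T_N=2(\eta^*-\eta)$, $h(0)=b$ and $\psi_i=K(-Z_i)-\frac12$. Hence $\tau^2=4V$, which is positive by Lemma 1.1. Apply (2.2) at $2u$. q.e.d.

2.3. *Two samples.* Here the two distributions need not differ by a shift.

THEOREM 2.3. *Let the $X$'s and $Y$'s be independent random samples, and let $\omega$ satisfy $P(Y-X\le\omega)=\frac12$. Suppose that $X$ and $Y-\omega$ have distributions $F$ and $G$ with square integrable densities $f$ and $g$. Put*

$$\tau^2=\frac{\operatorname{var}G(X)}{\lambda}+\frac{\operatorname{var}F(Y-\omega)}{1-\lambda}. \tag{2.3}$$

*Then $\tau>0$, and for every $u$*

$$P\{N^{1/2}(\Delta^{**}-\omega)\le u\}\to\Phi\Big(\frac u\tau\int f(x)g(x)\,dx\Big).$$

PROOF. Use Design II with $Z_i=-X_i$ and $Z_{m+j}=Y_j-\omega$. Then $T_N=\Delta^{**}-\omega$, $h(0)=\int fg$, $\psi_i=G(X_i)-\frac12$ and $\psi_{m+j}=\frac12-F(Y_j-\omega)$. The limit is therefore (2.2), provided that $\tau>0$.

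If $F=G$, both variances in (2.3) equal $\frac1{12}$. In general, suppose that $G(X)$ is almost surely constant. Then the probability that $Y-\omega$ falls between $X_1$ and $X_2$ is $E|G(X_1)-G(X_2)|=0$. This probability also equals $2E[U(1-U)]$, where $U=F(Y-\omega)$. So $U$ takes only the values $0$ and $1$, and since its mean is $\frac12$, its variance is $\frac14$. q.e.d.

**3. Comparison of the estimates without symmetry.**

3.1. *The limit laws.* Write $c=[\lambda(1-\lambda)]^{1/2}$.

THEOREM 3.1. *Assume* (0.1) *and* (0.2), *with $k$ square integrable. Then for every $u$*

$$P\{N^{1/2}(\Delta^{*}-\Delta)\le u\}\to\Phi(cbu/V^{1/2}), \tag{3.1}$$

$$P\{N^{1/2}(\Delta^{**}-\Delta)\le u\}\to\Phi(12^{1/2}cau). \tag{3.2}$$

PROOF. Formula (3.2) is Theorem 2.3 with $\omega=\Delta$ and $F=G$.

Let $b>0$. By Theorem 2.2, the errors of the two medians in (0.4), multiplied by $N^{1/2}$, have centred normal limits with variances $V/[(1-\lambda)b^2]$ and $V/(\lambda b^2)$. The two errors are independent, and the variances add to $V/(c^2b^2)$. This proves (3.1).

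The degenerate case $b=0$ can occur ([6], Section 3.2), and we must then show that the limit in (3.1) is $\frac12$. Write $\Delta^*-\Delta=(T'-T)/2$, where $T$ and $T'$ are the Design I medians formed from the $X_i-\eta$ and the $Y_j-\eta-\Delta$. They have the same $H$, with $h(0)=0$.

Apply Theorem 2.1 to the first sample, taking for $t_m$ the largest solution of $H(t)=\frac12+vm^{-1/2}$. This shows that $m^{1/2}[H(T)-\frac12]$ has a centred normal limit with variance $4V>0$. The same holds for the second sample. So $W_N=N^{1/2}[H(T')-H(T)]$ has a centred, nondegenerate normal limit.

Since $H$ is nondecreasing, the probability in (3.1) lies between $P(W_N<\epsilon_N)$ and $P(W_N\le\epsilon_N)$, where

$$\epsilon_N=N^{1/2}[H(T+2uN^{-1/2})-H(T)]=2u\int_0^1h(T+2usN^{-1/2})\,ds .$$

The set $J=\{t:H(t)=\frac12\}$ is a compact interval containing $0$. The continuous function $h$ vanishes on $J$, because either $J=\{0\}$ or $H$ is constant on an interval of positive length. Since $H(T)\to\frac12$ in probability, the distance from $T$ to $J$ tends to zero in probability. Hence so does $\epsilon_N$, and both bounds tend to $\frac12$. q.e.d.

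3.2. *The efficiencies.* As in [6], the ARE of one estimate relative to another is the asymptotic variance of the second divided by that of the first. When $b=0$, (3.1) shows that the mass of $N^{1/2}(\Delta^*-\Delta)$ escapes to $\pm\infty$. Its asymptotic variance is then taken to be infinite, and its efficiency zero.

THEOREM 3.2 (Høyland). *Assume* (0.1) *and* (0.2), *with $k$ square integrable. For* (ii) *and* (iv), *assume also that $K$ has finite variance $\sigma^2$. Then*

(i) $\displaystyle \mathrm{ARE}(\Delta^*,\Delta^{**})=\frac{[\int k(x)k(-x)\,dx]^2}{12\,[\int k^2(x)\,dx]^2\,[\int K^2(-x)k(x)\,dx-\frac14]}$;

(ii) $\displaystyle \mathrm{ARE}(\Delta^*,\hat\Delta)=\frac{\sigma^2[\int k(x)k(-x)\,dx]^2}{\int K^2(-x)k(x)\,dx-\frac14}$;

(iii) $\mathrm{ARE}(\Delta^*,\Delta^{**})\le1$, *and equality holds precisely when $K$ is symmetric;*

(iv) $\mathrm{ARE}(\Delta^*,\hat\Delta)\le\mathrm{ARE}(\Delta^{**},\hat\Delta)$, *and equality holds precisely when $K$ is symmetric.*

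PROOF. By Theorem 3.1 and the central limit theorem, the asymptotic variances of $\Delta^*$, $\Delta^{**}$ and $\hat\Delta$, on the scale $N^{1/2}$, are

$$\frac{V}{c^2b^2},\qquad\frac1{12c^2a^2},\qquad\frac{\sigma^2}{c^2}.$$

This gives (i) and (ii). The right side of (i) is $(b/a)^2\cdot(12V)^{-1}$. By Lemma 1.1 both factors are at most $1$, both equal $1$ when $K$ is symmetric, and the first is less than $1$ otherwise. This is (iii). Multiplying (iii) by $\mathrm{ARE}(\Delta^{**},\hat\Delta)=12\sigma^2a^2$, which is positive and finite, gives (iv). q.e.d.

**4. Symmetric distributions with $F\ne G$.** The limit laws in Theorems 4.1 and 4.2 of [6] need no further argument.

THEOREM 4.1. *Let the two independent samples be such that $X_i-\zeta$ and $Y_j-\zeta-\Delta$ have square integrable densities $f$ and $g$, both symmetric about zero. Then $N^{1/2}(\Delta^*-\Delta)$ has a centred normal limit with variance*

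$$\frac1{12\lambda[\int f^2(x)\,dx]^2}+\frac1{12(1-\lambda)[\int g^2(x)\,dx]^2},$$

*and the conclusion of Theorem* 2.3 *holds for $\Delta^{**}$ with $\omega=\Delta$.*

PROOF. Neither estimate changes when $\zeta$ is subtracted from all observations, so we may take $\zeta=0$. Each of the two densities satisfies (0.2), and by Lemma 1.1 has $b=a$ and $V=\frac1{12}$. The first assertion follows from Theorem 2.2 and independence. The second holds because $Y-X$ is symmetric about $\Delta$. q.e.d.

## REFERENCES

[1] BOSE, A. (1998). Bahadur representation of $M_m$ estimates. *Ann. Statist.* **26** 771–777.

[2] FERGER, D. (2025). Minimizers of convex $U$-processes and their domains of attraction. *Theory Stoch. Process.* **29 (45)**, no. 2, 1–29. (Section and theorem numbers refer to arXiv:2503.14467.)

[3] GHOSH, J. K. (1971). A new proof of the Bahadur representation of quantiles and an application. *Ann. Math. Statist.* **42** 1957–1961.

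[4] HODGES, J. L., JR. and LEHMANN, E. L. (1963). Estimates of location based on rank tests. *Ann. Math. Statist.* **34** 598–611.

[5] HOEFFDING, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

[6] HØYLAND, A. (1965). Robustness of the Hodges-Lehmann estimates for shift. *Ann. Math. Statist.* **36** 174–197.

[7] LEHMANN, E. L. (1951). Consistency and unbiasedness of certain nonparametric tests. *Ann. Math. Statist.* **22** 165–179.

[8] LEHMANN, E. L. (1963). Robust estimation in analysis of variance. *Ann. Math. Statist.* **34** 957–966.

[9] MAYER, M. (2009). Asymptotic normality of $U$-quantile-statistics. arXiv:0906.1266.
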